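# Which stochastic comparisons can majorization decide? A classification for regular scale models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majorization, the $p$-larger order, reciprocal majorization and $f$-majorization all compare finitely many functions of one parameter vector with finitely many functions of another. We determine when a criterion of this form, with arbitrary functions and any Boolean combination of the inequalities, is necessary and sufficient for the usual stochastic order. We treat coherent systems of $n\ge3$ independent components from a scale model with a positive analytic density on $(0,\infty)$ and non-oscillating tails. An exact criterion exists in four explicit cases built from Weibull and Fréchet laws, and there two inequalities suffice. In all other cases, including every non-extreme order statistic, none exists on any open set of parameters. A conjunction of $N$ inequalities must then misjudge a pair of systems by a margin of order at least $N^{-2}$. This rate is attained for exponential components with rates in a compact set.

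## 1 Introduction

Order statistics are the lifetimes of $k$-out-of-$n$ systems, and a basic problem in reliability is to compare two such lifetimes by inspecting the parameters of the components. Pledger and Proschan [13] showed that majorization of exponential rates is sufficient for the usual stochastic order. For the maximum, Khaledi and Kochar [11] weakened this to the $p$-larger order, and Khaledi, Farsinezhad and Kochar [10] treated scale models. See [2] for a review, and [1, 15] for recent sufficient conditions. Necessary and sufficient conditions are known in restricted settings. Bon and Păltănea [6] and Yu [16] obtained them for every exponential order statistic when one sample is homogeneous.

The search for better conditions has produced successively weaker notions of majorization. The $p$-larger order [5] and reciprocal majorization [17] were introduced for convolutions. Bashkar, Torabi, Dolati and Belzunce [3] placed these in the common framework of $f$-majorization and applied it to Fréchet, scale and exponentiated scale samples. This raises the question of whether some $f$, or some still more general notion of majorization, gives the stochastic order exactly.

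We answer this question for all coherent systems of $n\ge3$ independent components in a regular scale model. Regular means that the baseline $G$ has a positive analytic density on $(0,\infty)$ and that quantile ratios converge in both tails. Finitely many inequalities, each with one parameter vector on each side, decide the stochastic order in precisely these cases:

- **(a)** a series system with $1-G(x)=\exp(-Ax^{\alpha}-Bx^{\beta})$;
- **(b)** a parallel system with $G(x)=\exp(-Ax^{-\alpha}-Bx^{-\beta})$;
- **(c)** two disjoint series blocks connected in parallel, with $G$ Weibull;
- **(d)** two disjoint parallel blocks connected in series, with $G$ Fréchet.

Here and below $A,\alpha,\beta>0$ and $B\ge0$. In particular, no such criterion exists for the maximum of three exponential variables.

We know of no earlier result of this kind for order statistics. The closest idea is the dimension of a partial order [8], which is finite for majorization [9]. Our proof borrows the standard examples of Dushnik and Miller [8] and an incidence bound of the type proved by Basit, Chernikov, Starchenko, Tao and Tran [4].

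Section 2 defines finite criteria and proves a general obstruction to their existence. Section 3 contains the classification (Theorem 3.5). It also treats approximate criteria, transfers between components, Archimedean dependence and gamma convolutions. Section 4 concludes.

We write $\mathbb R_{++}=(0,\infty)$, $\mathbf 1=(1,\dots,1)$ and $\bar F=1-F$. The word analytic always means real analytic.

## 2 Preliminaries on majorization and finite criteria

Recall that $X\ge_{\rm st}Y$ means $P(X>x)\ge P(Y>x)$ for all $x$. The hazard rate and reversed hazard rate orders are defined by pointwise comparison of the corresponding rates. The majorization orders compare the partial sums of the ordered coordinates of two vectors [12]. The $f$-majorization orders [3] do so after applying $f$ to each coordinate. Weak supermajorization with $f=\log$ is the $p$-larger order.

**Definition 2.1.** A relation $\mathcal R\subseteq\mathcal X\times\mathcal Y$ has a *finite criterion* if there are functions $\Phi_j:\mathcal X\to\mathbb R$ and $\Psi_j:\mathcal Y\to\mathbb R$ such that membership of $(x,y)$ in $\mathcal R$ is determined by the truth values of
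$$\Phi_j(x)\le\Psi_j(y),\qquad j=1,\dots,N. \tag{2.1}$$
An *$N$-test* is a rule that accepts $(x,y)$ exactly when $N$ given inequalities of this form all hold.

No continuity, measurability or symmetry is required. Every $f$-majorization order has a finite criterion. So do conditions on symmetric means, monotonicity of coordinatewise ratios, and all finite unions and intersections of these.

The next bound is of the type obtained in [4]. We include the short proof.

**Lemma 2.2.** *Let $\mathcal X,\mathcal Y$ be disjoint sets with $v\ge2$ elements in total, and let $\ell=\lceil\log_2v\rceil$. Suppose that $\mathcal R$ has a finite criterion with $N$ inequalities and contains no product of two 2-element sets. Then $|\mathcal R|\le v(2\ell)^N$.*

*Proof.* For each $j$, label the $v$ elements by distinct $\ell$-digit binary numbers, so that (2.1) holds exactly when $x$ has a smaller label than $y$. Classify the pairs $(x,y)$ by recording, for each $j$, the truth value and the longest common prefix of the two labels. Each class is a product set, and each element occurs in at most $(2\ell)^N$ classes. The relation $\mathcal R$ is a union of classes. A class inside $\mathcal R$ has a one-element factor, so it has fewer pairs than elements. Summing over these classes gives the bound. ∎

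We now introduce the main tool. In the applications, $Q(p,a)$ is the logarithm of a $p$-quantile and $a_i=-\log\lambda_i$.

**Definition 2.3.** Let $I$ be an open interval. A *quantile family* is an analytic function $Q:I\times\mathbb R^n\to\mathbb R$ such that

1. $Q$ is nondecreasing in each $a_i$, and $Q(p,a+c\mathbf 1)=Q(p,a)+c$;
2. $Q(p,a)-Q(p,0)$ has limits $L_0(a)$ and $L_1(a)$ at the two ends of $I$.

The family is *degenerate* if, for every $a$, the functions $p\mapsto\partial_{a_i}Q(p,a)$, $1\le i\le n$, span a space of dimension at most two. A level $p\in I$ is *rigid* if $\partial_pQ(p,a)$ does not depend on $a$.

Define the *margin*
$$\rho(a,b)=\inf_{p\in I}\{Q(p,a)-Q(p,b)\},$$
and write $a\succeq b$ if $\rho(a,b)\ge0$. The *error* of a test on a set $U$ is the supremum of $|\rho(a,b)|$ over the pairs $a,b\in U$ on which the test disagrees with $\succeq$. Property 1 gives
$$|Q(p,a)-Q(p,b)|\le\|a-b\|_\infty, \tag{2.2}$$
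so $\rho$, $L_0$ and $L_1$ are finite and continuous.

**Lemma 2.4.** *Let $Q$ be a nondegenerate quantile family with no rigid level, and let $U\subseteq\mathbb R^n$ be open and nonempty. Then*

*(i) the relation $\succeq$ has no finite criterion on $U\times U$;*

*(ii) there is $c>0$ such that, for every $N\ge1$, every $N$-test has error at least $c/N^2$ on $U$.*

*Proof.* Take an open sup-norm ball $U_0$ such that the concentric ball of three times the radius lies in $U$. By (2.2), $a-\rho(a,b)\mathbf 1\in U$ for all $a,b\in U_0$. Put $D(p;a,b)=Q(p,a)-Q(p,b)$.

*Step 1: an interior minimum.* By nondegeneracy, some $3\times3$ determinant $\det[\partial_{a_i}Q(p_j,a)]$ is not identically zero in $a$. Being analytic, it is nonzero somewhere in $U_0$. Hence $a\mapsto Q(\cdot,a)$ is injective on a three-dimensional disc in $U_0$. By the Borsuk–Ulam theorem, $(L_0,L_1)$ is not injective on this disc.

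We thus obtain a pair for which $D$ tends to zero at both ends of $I$ but is not identically zero. Interchanging the two vectors if necessary, $D$ takes a negative value. By (2.2), this pair has an open neighbourhood $W\subseteq U_0\times U_0$ on which $D(\cdot;a,b)$ is nonconstant and attains its infimum.

*Step 2: an analytic minimizer.* At any minimizer there is $j\ge1$ with $\partial_p^jD=0\ne\partial_p^{j+1}D$. By the implicit function theorem, all such triples $(p,a,b)$ lie on countably many graphs $p=\pi(a,b)$ of analytic functions over closed balls in $W$. For each graph, the set where $D(\pi(a,b);a,b)=\rho(a,b)$ is closed. These sets cover $W$, so by Baire's theorem one of them contains a product $V\times V'$ of open balls.

On $V\times V'$ the function $\rho$ is analytic. With $q=\partial_pQ$, and with $\nabla$ denoting the gradient in the vector argument, we have there
$$q(\pi,a)=q(\pi,b),\qquad \nabla_a\rho=\nabla Q(\pi,a),\qquad \nabla_b\rho=-\nabla Q(\pi,b). \tag{2.3}$$

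*Step 3: a nonzero mixed derivative.* Suppose that all $\partial_{a_i}\partial_{b_j}\rho$ vanish on $V\times V'$. By (2.3),
$$(\partial_{a_i}q)(\pi,a)\,\partial_{b_j}\pi=0\qquad\text{for all } i,j.$$
If $\nabla_b\pi\ne0$ at some point, then nearby the points $(\pi(a,b),a)$ fill an open set, on which $\nabla q=0$. By analyticity every level would then be rigid. Hence $\nabla_b\pi=0$, and in the same way $\nabla_a\pi=0$. So $\pi$ is a constant $p_0$. The first identity in (2.3) now shows that $q(p_0,\cdot)$ is constant on $V$, hence on $\mathbb R^n$. This is again a rigid level, a contradiction.

We can therefore fix $(a,b)\in V\times V'$ and vectors $e,e'$ such that $R(x,y)=\rho(a+xe,b+ye')$ satisfies $R_{xy}(0,0)=-1$. Put
$$\xi(x)=-R(0,0)-\int_0^xR_x(z,z)\,dz,\qquad \zeta(y)=-\int_0^yR_y(z,z)\,dz.$$
The function $E(x,y)=R(x,y)+\xi(x)+\zeta(y)$ vanishes on the diagonal, and $E_x(x,y)=R_x(x,y)-R_x(x,x)$. Consequently
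$$E(x,y)=\left(\tfrac12+o(1)\right)(x-y)^2\qquad\text{as }(x,y)\to0.$$
For small $x,y,s,t$, the vectors
$$a(x,s)=a+xe+(\xi(x)+s)\mathbf 1,\qquad b(y,t)=b+ye'+(t-\zeta(y))\mathbf 1$$
lie in $U$ and satisfy
$$\rho\big(a(x,s),b(y,t)\big)=E(x,y)+s-t. \tag{2.4}$$

*Step 4: proof of (i).* We use Elekes' grid of points and lines. Its points are the integer pairs $(x,s)\in[1,m]\times[1,2m^2]$. Its lines are $s=xy+t$, indexed by the integer pairs $(y,t)\in[1,m]\times[1,m^2]$. There are $3m^3$ objects and $m^4$ incidences, and two points lie on at most one line.

To each point and each line assign, respectively,
$$a^\pm=a\big(\varepsilon x,\ \varepsilon^2(s-x^2/2\pm1/2)\big),\qquad b^\circ=b\big(\varepsilon y,\ \varepsilon^2(t+y^2/2)\big).$$
By (2.4), $\varepsilon^{-2}\rho(a^\pm,b^\circ)\to s-xy-t\pm1/2$ as $\varepsilon\to0$. For $\varepsilon$ small enough, depending on $m$, a point therefore lies on a line exactly when $a^+\succeq b^\circ$ and $a^-\not\succeq b^\circ$.

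A criterion for $\succeq$ with $N$ inequalities would give one for incidence with $2N$ inequalities. Lemma 2.2 would yield
$$m^4\le3m^3\big(2\lceil\log_2(3m^3)\rceil\big)^{2N},$$
which is false for large $m$.

*Step 5: proof of (ii).* Fix a small $\eta>0$ such that $E(x,y)\ge(x-y)^2/4$ on $[0,\eta]^2$. Put $\varepsilon=\eta^2/(8N^2)$ and
$$a^i=a(i\eta/N,-\varepsilon),\qquad b^i=b(i\eta/N,0),\qquad 0\le i\le N.$$
Then $\rho(a^i,b^i)=-\varepsilon$, while $\rho(a^i,b^j)\ge\varepsilon$ for $i\ne j$. This is the pattern of the standard example in [8]. If an $N$-test were correct on all these pairs, two of the $N+1$ diagonal pairs would violate the same inequality $\Phi\le\Psi$. That gives
$$\Phi(a^i)>\Psi(b^i)\ge\Phi(a^j)>\Psi(b^j)\ge\Phi(a^i),$$
which is impossible. So the error is at least $\varepsilon$. ∎

A *coherent system* is given by a monotone Boolean function that depends on all its variables. A *minor* is a coherent system obtained by fixing some components as working or failed. The *dual* system is obtained by interchanging $\wedge$ and $\vee$.

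**Lemma 2.5.** *A coherent system that is neither series nor parallel has one of the following minors: the 2-out-of-3 system, $x\vee(y\wedge z)$, or $x\wedge(y\vee z)$.*

*Proof.* Call a Boolean function plain if it is constant, a conjunction of variables or a disjunction of variables. Fix variables for as long as the function remains non-plain. The result has the form $\varphi_0\vee(x\wedge\varphi_1)$, where $\varphi_0\le\varphi_1$ are distinct and plain.

If $\varphi_0=0$, then $\varphi_1$ is a disjunction of at least two variables, and we obtain $x\wedge(y\vee z)$. The case $\varphi_1=1$ is dual. Otherwise let $J_0,J_1$ be the nonempty variable sets of $\varphi_0,\varphi_1$.

If both functions are conjunctions, then $J_1\subsetneq J_0$. Keep $x$, some $y\in J_1$ and some $z\in J_0\setminus J_1$, and set the rest to 1. This gives $y\wedge(x\vee z)$. The case of two disjunctions is dual.

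In the remaining case $\varphi_0$ is a conjunction, $\varphi_1$ is a disjunction, both sets have at least two elements, and they intersect. Choose $y\in J_0\cap J_1$ and $z\in J_1\setminus\{y\}$, with $z\in J_0$ if possible. Keep $x,y,z$, set the rest of $J_0$ to 1, and set everything else to 0. If $z\in J_0$, we obtain the 2-out-of-3 system or $x\vee(y\wedge z)$. If not, we obtain $y\vee(x\wedge z)$. ∎

## 3 Applications to the comparison of order statistics and coherent systems

Let $X_i\sim G(\lambda_ix)$, $1\le i\le n$, be independent, and let $T(\lambda)$ be the lifetime of a fixed coherent system with these components. We call the model *regular* if

- **(R1)** $G$ is a distribution on $(0,\infty)$ with a positive analytic density $g$;
- **(R2)** for all $\lambda,\lambda^*$, the ratio of the $p$-quantiles of $T(\lambda)$ and $T(\lambda^*)$ converges as $p\to0$ and as $p\to1$.

With $a_i=-\log\lambda_i$, the quantiles of $\log T(\lambda)$ then form a quantile family, by the analytic implicit function theorem. Its order is $\ge_{\rm st}$. Its margin is the largest $c$ such that $T(\lambda)\ge_{\rm st}e^cT(\lambda^*)$.

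Condition (R2) holds for the usual families. Call a function *tame* if it is definable in the Pfaffian closure of the real field, which is o-minimal [14]. This covers all functions built from constants and $x$ by arithmetic, $\exp$, $\log$, composition and one-variable integration. If $G$ is tame, so is each quantile ratio. The ratio is then monotone near 0 and near 1 [7, Chapter 3], and it is bounded, so it converges. Thus the gamma, generalized gamma, Weibull, Fréchet, lognormal, Gompertz and Burr baselines, and their exponentiated versions, give regular models for every system.

### 3.1 Extreme order statistics

**Theorem 3.1.** *Let $n\ge3$, and let $K$ be analytic on $(0,\infty)$ with $K'<0$ and $K(\infty)=0$. For $0<p<nK(0+)$, define $Q$ by $\sum_iK(e^{Q(p,a)-a_i})=p$. Suppose that the limits in Definition 2.3 exist, as they do when $K$ is tame. Then the relation*
$$\sum_iK(\lambda_ix)\ge\sum_iK(\lambda_i^*x)\quad\text{for all }x>0 \tag{3.1}$$
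*has a finite criterion if and only if $K(x)=Ax^{-\alpha}+Bx^{-\beta}$. For every other $K$, both conclusions of Lemma 2.4 hold.*

*Proof.* Relation (3.1) is the order of the quantile family $Q$. For $K$ of the stated form, letting $x\to0$ and $x\to\infty$ shows that it is equivalent to $\sum\lambda_i^{-\alpha}\ge\sum(\lambda_i^*)^{-\alpha}$ together with, if $B>0$, the same inequality for $\beta$.

For the converse put $\kappa(t)=-e^tK'(e^t)>0$. Then $\partial_{a_i}Q=\kappa(Q-a_i)/\sum_j\kappa(Q-a_j)$ and $\partial_pQ=-1/\sum_j\kappa(Q-a_j)$.

If $Q$ is degenerate, the translates of $\kappa$ span a space of dimension at most two. This space is closed under differentiation, so $\kappa$ solves a linear differential equation of order at most two with constant coefficients. A solution that is positive on $\mathbb R$ is a positive combination of at most two real exponentials. Integrability at $+\infty$ makes the exponents negative, so $K$ has the stated form.

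If $p$ is rigid, then $\sum\kappa(z_i)$ is constant on the hypersurface $\sum K(e^{z_i})=p$. The two gradients are parallel there, so $(\kappa'/\kappa)(z_1)=(\kappa'/\kappa)(z_2)$. Since $n\ge3$, the pair $(z_1,z_2)$ ranges over an open set. Hence $\kappa$ is an exponential, and $K$ again has the stated form.

In all other cases Lemma 2.4 applies. ∎

The choice $K=-\log G$ gives the usual stochastic order of maxima. The theorem also covers the hazard rate and reversed hazard rate comparisons of extremes considered in [3].

**Corollary 3.2.** *Let $n\ge3$, and let $G$ be tame and satisfy (R1).*

*(i) If $(xg/G)'<0$, the reversed hazard rate order of maxima has a finite criterion exactly when $G$ is as in (b).*

*(ii) If $(xg/\bar G)'>0$, the hazard rate order of minima has a finite criterion exactly when $G$ is as in (a).*

*Proof.* For (i), take $K=xg/G$. This decreases to zero, because $K(x)/x$ is integrable at infinity. For (ii), apply (i) to the reciprocal lifetimes. ∎

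### 3.2 Intermediate order statistics and general systems

Assume (R1). Let $H(u)$ be the failure probability of the system when component $i$ has failure probability $u_i$. Its partial derivatives $H_i$ are positive on $(0,1)^n$. Put
$$F(t)=G(e^t),\qquad h=F'/\bar F,\qquad \tilde h=F'/F,\qquad \sigma=F'\circ F^{-1}.$$
Since $F'$ is integrable, $\liminf\sigma=0$ at both 0 and 1. For functions of $t$, a subscript denotes a translate, as in $F_i(t)=F(t-a_i)$. Let
$$\omega_i(t)=F_i'(t)\,H_i(F_1(t),\dots,F_n(t)).$$
At $t=Q(p,a)$ we have $\partial_{a_i}Q=\omega_i/\sum_j\omega_j$ and $\partial_pQ=1/\sum_j\omega_j$. So the model is degenerate exactly when $\omega_1,\dots,\omega_n$ span a space of dimension at most two for every $a$. A level $p$ is rigid exactly when, for some $C>0$,
$$\sum_i\sigma(u_i)H_i(u)=C\quad\text{on }\{u\in(0,1)^n:H(u)=p\}. \tag{3.2}$$

Neither property involves (R2), and both pass to minors. For degeneracy, send the parameters of the fixed components to $\pm\infty$ in the identities $\det[\omega_i(t_j)]_{3\times3}=0$. For (3.2), send their coordinates to 0 or 1 along sequences on which $\sigma\to0$, and adjust one remaining coordinate by $o(1)$ to keep $H=p$. The minor then satisfies (3.2) with the same $p$ and $C$.

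Both properties are also preserved by taking reciprocal lifetimes, with $p$ replaced by $1-p$. This operation replaces the system by its dual and interchanges Weibull and Fréchet baselines. We refer to it as duality.

**Lemma 3.3.** *Under (R1), a coherent system that is neither series nor parallel has no rigid level.*

*Proof.* By Lemma 2.5 and duality, two systems need to be considered. Suppose that (3.2) holds.

*The 2-out-of-3 system.* Here $H=u_1u_2+u_1u_3+u_2u_3-2u_1u_2u_3$. Put
$$P(u)=p+(3-2p)u-2u^2,\qquad W(u)=(u-p)^2+p(1-p)>0.$$
Direct expansion gives
$$\sum_iP(u_i)H_i=6(1-p)H-2(u_1+u_2+u_3)(H-p),$$
$$H_2H_3=u_1^2+(1-2u_1)H.$$
On the surface $H=p$ we therefore have $\sum_iP(u_i)H_i=6p(1-p)$ and $H_i=H_1H_2H_3/W(u_i)$. Define
$$\chi=\frac1W\left(\sigma-\frac{C\,P}{6p(1-p)}\right).$$
Then (3.2) becomes
$$\chi(u_1)+\chi(u_2)+\chi(u_3)=0\quad\text{on }\{H=p\}. \tag{3.3}$$
The gradient of the left side is parallel to $\nabla H$, so $\chi'(u_1)W(u_1)=\chi'(u_2)W(u_2)$ on an open set of pairs $(u_1,u_2)$. By analyticity $\chi'W$ is constant on $(0,1)$, and hence $\chi$ is monotone. Since $P(0)=p>0$ and $P(1)=1-p>0$, the function $\chi$ takes negative values arbitrarily near both endpoints. It is therefore negative everywhere, contradicting (3.3).

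*The system $x_1\vee(x_2\wedge x_3)$.* Put $y_i=-\log(1-u_i)$, $w=e^{-y_2-y_3}$ and $\tau(y)=e^y\sigma(1-e^{-y})$. Then $H=u_1(1-w)$, and (3.2) reads
$$\sigma(u_1)(1-w)+u_1w\,\{\tau(y_2)+\tau(y_3)\}=C,\qquad u_1=\frac p{1-w}.$$
For $w<1-p$, the sum $\tau(y_2)+\tau(y_3)$ thus depends only on $y_2+y_3$. So $\tau$ is affine. As $\liminf_{y\to0}\tau(y)=0$, it follows that $\sigma(u)$ is a positive multiple of $-(1-u)\log(1-u)$.

Now apply (3.2) to two further minors: a single component, and two components in parallel with $u_1=u_2=r=\sqrt p$. This gives $\sigma(r^2)=C=2r\sigma(r)$, that is,
$$-(1+r)\log(1-r^2)=-2r\log(1-r).$$
For $m\ge2$, the coefficients of $r^m$ on the two sides are $1/\lfloor m/2\rfloor$ and $2/(m-1)$. The first never exceeds the second, and it is smaller for even $m$. Equality is therefore impossible. ∎

**Lemma 3.4.** *Under (R1), a degenerate model whose system is neither series nor parallel is of type (c) or (d).*

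*Proof.* *Weibull baselines.* A power transformation reduces these to the exponential case. There
$$P(T(\lambda)>x)=\sum_Jd_Je^{-\lambda(J)x},\qquad\lambda(J)=\sum_{i\in J}\lambda_i, \tag{3.4}$$
where the $d_J$ are the coefficients of the reliability polynomial. Take $\lambda$ with distinct subset sums. The derivative of (3.4) in a direction $\delta$ vanishes identically exactly when $\delta(J)=0$ for all $J$ with $d_J\ne0$. So degeneracy forces the indicator vectors of these sets to span a space of dimension at most two.

Every minimal path set has $d_J=1$, and any three minimal path sets have independent indicators. Indeed, if one indicator were a combination of two others, evaluation on the two set differences would force both coefficients into $\{0,1\}$, and a coefficient 1 would contradict minimality. If there are exactly two minimal path sets $J,J'$, then $d_{J\cup J'}=-1$, and the indicators of $J,J',J\cup J'$ are independent unless $J\cap J'=\emptyset$.

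Thus a degenerate Weibull model is a series system or is of type (c). By duality, a degenerate Fréchet model is a parallel system or is of type (d). By Lemma 2.5 and duality, it remains to show that degeneracy of either of the following minors forces a Weibull or Fréchet baseline.

*The system $x_1\vee(x_2\wedge x_3)$.* We have
$$\omega_1=F_1'(1-\bar F_2\bar F_3),\qquad \omega_2=F_1F_2'\bar F_3,\qquad \omega_3=F_1\bar F_2F_3'.$$
If $G$ is not Weibull, then $h$ is not an exponential, and we can choose $a_2,a_3$ with $h_2,h_3$ linearly independent. Take $a_1=a_2$. Then $\omega_2,\omega_3$ are independent, so $\omega_1$ is a linear combination of them. But as $t\to\infty$, the integral of $\omega_1$ over $(t,\infty)$ is asymptotic to $\bar F_2(t)$, while those of $\omega_2,\omega_3$ are at most $\bar F_2(t)\bar F_3(t)$. This is a contradiction.

*The 2-out-of-3 system.* Here $\omega_1=F_1'(F_2\bar F_3+\bar F_2F_3)$, and symmetrically for $\omega_2,\omega_3$. Assume that $G$ is neither Weibull nor Fréchet. We claim that the translates of $h$ span a space of dimension at most three.

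Suppose not. Choose $a_1,a_2$ with $h_1,h_2$ independent, and let $a_3\to-\infty$. Then $\omega_1,\omega_2$ tend to the independent functions $F_1'\bar F_2$ and $F_2'\bar F_1$. Eventually, therefore, $\omega_3/\gamma=c_1\omega_1+c_2\omega_2$, with $\gamma>0$ and $c_1^2+c_2^2=1$ depending on $a_3$. Along a subsequence on which $(c_1,c_2)$ converges, $F_3'/\gamma$ converges pointwise to a function $v\not\equiv0$.

Pass to the limit along this same subsequence for any other two translates, and divide by the product of their survival functions. With $o=F/\bar F$, we obtain
$$v\,(o_i+o_j)\in\operatorname{span}(h_i,h_j)\quad\text{whenever $h_i,h_j$ are independent}.$$
Now choose four independent translates $h_1,\dots,h_4$. The identity $2o_1=(o_1+o_i)+(o_1+o_j)-(o_i+o_j)$ puts $vo_1$ in $\operatorname{span}(h_1,h_i,h_j)$ for all distinct $i,j\in\{2,3,4\}$. The intersection of these three spaces is $\operatorname{span}(h_1)$. Hence $\tilde h_1=h_1/o_1$ is proportional to $v$. This holds for all $a_1$ in an open interval, so $\tilde h$ is an exponential and $G$ is Fréchet. This contradiction proves the claim.

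It follows that $h$ solves a linear differential equation with constant coefficients, and so extends to an entire function. By duality, so does $\tilde h$. The formulas
$$F(t)=F(0)\exp\int_0^t\tilde h,\qquad 1-F(t)=\bar F(0)\exp\Big(-\int_0^th\Big)$$
now extend $F$ to a nonconstant entire function omitting the values 0 and 1. This contradicts Picard's theorem. ∎

We can now prove the main result.

**Theorem 3.5.** *Consider a coherent system of $n\ge3$ independent components in a regular scale model. The following are equivalent for the relation $T(\lambda)\ge_{\rm st}T(\lambda^*)$.*

*(i) It has a finite criterion on $\Omega\times\Omega$ for some nonempty open $\Omega\subseteq\mathbb R_{++}^n$.*

*(ii) It is given on all of $\mathbb R_{++}^n$ by a conjunction of at most two inequalities $\Phi_j(\lambda)\le\Phi_j(\lambda^*)$.*

*(iii) The model is of type (a), (b), (c) or (d).*

*If these fail, then for each nonempty open $\Omega$ there is $c>0$ such that every $N$-test has error at least $c/N^2$ on $\Omega$.*

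*Proof.* Assume (iii). In case (b), the proof of Theorem 3.1 gives (ii). In case (c), a power transformation turns the system into two exponential components in parallel. Their rates $\Lambda_1,\Lambda_2$ are the sums of $\lambda_i^\alpha$ over the two blocks, where $\alpha$ is the Weibull shape. The conditions
$$\min(\Lambda_1,\Lambda_2)\le\min(\Lambda_1^*,\Lambda_2^*),\qquad \Lambda_1\Lambda_2\le\Lambda_1^*\Lambda_2^*$$
are sufficient, because the $p$-larger order of exponential rates implies the stochastic order of the maxima [11]. They are necessary by the behaviour of the distribution functions at $\infty$ and at 0. Cases (a) and (d) follow by duality. Thus (iii) implies (ii), which implies (i).

Now suppose that (iii) fails. For parallel and series systems, Theorem 3.1 with $K=-\log G$, and duality, give both conclusions of Lemma 2.4. For all other systems, Lemmas 3.3 and 3.4 verify the hypotheses of Lemma 2.4. So (i) fails and the error bound holds. ∎

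For $1<k<n$, the system with lifetime $X_{k:n}$ has at least three minimal path sets and at least three minimal cut sets. This gives the following corollary.

**Corollary 3.6.** *In a regular scale model with $n\ge3$, the stochastic order of $X_{k:n}$ has a finite criterion exactly when $k=1$ and $G$ is as in (a), or $k=n$ and $G$ is as in (b).*

For series systems with generalized exponential baseline $(1-e^{-x})^\theta$, it is shown in [3] that two natural weakenings of majorization are not sufficient for the stochastic order. The cumulative hazard of this baseline is $x-\log\theta+o(1)$ at infinity, so it is not of type (a) unless $\theta=1$. Hence, for $\theta\ne1$ and $n\ge3$, no choice of $f$ and no finite combination of choices is exact.

**Example 3.7.** Neither $n\ge3$ nor (R1) can simply be dropped. As seen above, the $p$-larger order is exact for two exponential components in parallel. For the uniform baseline on $(0,1)$,
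$$-\log P(X_{n:n}\le e^t)=\sum_i(-\log\lambda_i-t)_+.$$
Comparing these sums for all $t$ is weak submajorization of the vectors $(-\log\lambda_i)$ [12, Chapter 4]. So the $p$-larger order is exact for uniform maxima, for every $n$.

### 3.3 Exponential components

We first show that the exponent in Theorem 3.5 is optimal.

**Theorem 3.8.** *For a coherent system of independent exponential components and a compact set $\Omega\subset\mathbb R_{++}^n$, there is $C$ such that, for every $N\ge4$, some $N$-test has error at most $C/N^2$ on $\Omega$.*

*Proof.* Let $d$ be the smallest size of a cut set. Then $P(T(\lambda)\le x)/x^d$ is analytic and positive for $x\ge0$. Put $w=p^{1/d}$. By the implicit function theorem, $Q-\log w$ is analytic in $(w,a)$ for $0\le w<1$. Its second $w$-derivative is therefore bounded for $\lambda\in\Omega$ and $p\le p_0$, for any $p_0<1$.

For the upper tail, let $m$ be the least value of $\lambda(J)$ over the path sets. By (3.4),
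$$e^{mx}P(T(\lambda)>x)=\sum_Jd_Je^{-(\lambda(J)-m)x}.$$
This function is at least 1, and only path sets contribute to the sum. So its logarithm is uniformly bounded, together with its first two derivatives in $\log x$. Thus $s=-\log(1-p)$ and its first two derivatives in $\log x$ all equal $mx+O(1)$.

It follows that, for large $s$, the first two derivatives of $Q-\log s$ in $\log s$ are $O(1/s)$. In the variable $w=s^{-1/2}$, the function $Q-\log s$ therefore has a uniformly bounded second derivative for $p\ge p_0$, when $p_0$ is close enough to 1.

Take $\lfloor N/2\rfloor$ equally spaced nodes, including the endpoints, in each of the two $w$-intervals. Accept $(a,b)$ if $Q(p,a)\ge Q(p,b)$ at all nodes, comparing $L_0$ or $L_1$ at $w=0$. Every ordered pair is accepted. By the error bound for linear interpolation, every accepted pair has $\rho\ge-C/N^2$. ∎

Majorization has a second basic feature: it is generated by transfers between two coordinates. The stochastic order of exponential maxima is not generated even by steps that change $n-1$ coordinates.

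**Theorem 3.9.** *Let $T(\lambda)$ be the maximum of $n\ge2$ independent exponential variables. There are $\lambda,\lambda^*$, giving different distributions, such that $T(\lambda)\ge_{\rm st}T(\lambda^*)$ and the following holds. If $T(\mu)$ and $T(\mu')$, with $\mu,\mu'\in\mathbb R_{++}^n$, both lie stochastically between them, then $\mu$ and $\mu'$ either agree up to a permutation or have no rate in common.*

*Proof.* Let
$$\kappa(x)=\frac x{e^x-1}=1-\frac x2+\sum_{r\ge1}\frac{2x^2}{x^2+4\pi^2r^2}.$$
Its Taylor series is $\sum_j\gamma_jx^{e_j}$, where $(e_0,e_1,\dots)=(0,1,2,4,6,\dots)$ and $(-1)^j\gamma_j>0$. Put $R_k=\kappa-\sum_{j\le k}\gamma_jx^{e_j}$. On $(0,\infty)$ this has sign $(-1)^{k+1}$. For $k=0$ this is clear, and for $k\ge1$ it follows by expanding each fraction as a finite geometric series with remainder. The behaviour at 0 and $\infty$ then gives
$$(-1)^{k+1}R_k(x)\ge c_k\min(x^{e_k},x^{e_{k+1}}),\qquad c_k>0. \tag{3.5}$$

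Let $0<\lambda_1<\dots<\lambda_n$. Generalized Vandermonde matrices are nonsingular, so there is a unique $w=w(\lambda)$ with
$$w_1=1,\qquad\sum_iw_i\lambda_i^{e_j}=0\quad(0\le j\le n-2),$$
and $m=\sum_iw_i\lambda_i^{e_{n-1}}$ is nonzero. Call $\lambda$ *good* if $D_\lambda(x)=\sum_iw_i\kappa(\lambda_ix)>0$ for all $x>0$. This is an open condition, because, locally uniformly in $\lambda$,
$$D_\lambda(x)/x^{e_{n-1}}\to\gamma_{n-1}m\ne0\quad(x\to0),\qquad D_\lambda(x)/\kappa(\lambda_1x)\to1\quad(x\to\infty).$$

We show by induction that good vectors exist. The case $n=1$ is clear. Let $\lambda$ be good and put $k=n-1$, so that $(-1)^km>0$. Append a large rate $M$, and let $w^M$ be the new weights. The defining linear equations show that $w_i^M\to w_i$ for $i\le n$, and $M^{e_k}w_{n+1}^M\to-m$. By these equations and (3.5), for large $M$ and $x\le1$,
$$D_{(\lambda,M)}(x)=\sum_{i\le n}w_i^MR_k(\lambda_ix)+w_{n+1}^MR_k(Mx)\ge-Cx^{e_{k+1}}+c\min(x^{e_k},Mx^{e_{k+1}}).$$
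This is positive on a fixed interval $(0,x_0]$ once $M$ is large. On $[x_0,\infty)$, the ratio $D_{(\lambda,M)}(x)/\kappa(\lambda_1x)$ converges uniformly to $D_\lambda(x)/\kappa(\lambda_1x)$, which is bounded away from zero. So $(\lambda,M)$ is good for large $M$.

Start from a good $\lambda$, follow the flow $\dot\lambda_i=w_i(\lambda)\lambda_i$ for a short time, and call the endpoint $\lambda^*$. Along the flow, $\sum_i\log(1-e^{-\lambda_ix})$ has derivative $D_\lambda(x)>0$. So $T(\lambda)\ge_{\rm st}T(\lambda^*)$, and the distributions differ. The flow preserves
$$S_0=\sum_i\log\lambda_i,\qquad S_j=\sum_i\lambda_i^{e_j}\quad(1\le j\le n-2).$$
With $S_j$ defined by the same formula for all $j\ge1$, we have near $x=0$
$$\log P(T(\mu)\le x)=n\log x+S_0(\mu)+\sum_{j\ge1}\frac{\gamma_j}{e_j}S_j(\mu)x^{e_j}.$$
Every intermediate system therefore has the same values of $S_0,\dots,S_{n-2}$.

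Suppose that two intermediate vectors $\mu,\mu'$ share a rate. The compactly supported, integer-valued function
$$\Delta(x)=\#\{i:\mu_i\le x\}-\#\{i:\mu_i'\le x\}$$
then has total variation at most $2(n-1)$, and so has at most $n-2$ sign changes. Integration by parts shows that it is orthogonal to $x^{e_j-1}$ for $0\le j\le n-2$. If $\Delta\not\equiv0$, Descartes' rule of signs provides a combination of these powers whose zeros are simple and separate the intervals of opposite sign of $\Delta$. That combination cannot be orthogonal to $\Delta$. Hence $\Delta\equiv0$. ∎

### 3.4 Archimedean dependence and convolutions

The method also applies to the dependent samples of [3], and to the convolutions for which the $p$-larger order was introduced.

**Corollary 3.10.** *Let $n\ge3$. Suppose that both samples have marginals from the scale model with baseline $G$, and a common Archimedean copula with strictly decreasing generator $\phi$. Suppose that $K=\phi^{-1}\circ G$ is tame and analytic on $(0,\infty)$, with $K'<0$. Then the stochastic order of the maxima has a finite criterion if and only if $G(x)=\phi(Ax^{-\alpha}+Bx^{-\beta})$.*

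*Proof.* The maximum has distribution function $\phi(\sum_iK(\lambda_ix))$. Apply Theorem 3.1. ∎

**Corollary 3.11.** *Let $Y_1,\dots,Y_n$, $n\ge3$, be independent standard gamma variables with common shape $\theta>0$. The stochastic order between the sums $\sum_iY_i/\lambda_i$ has no finite criterion on any nonempty open set of rates.*

*Proof.* The distribution function of the sum is
$$\prod_i\frac{(\lambda_ix)^\theta}{\Gamma(\theta)}\int_{s_i>0,\ \sum s_i<1}e^{-x\sum\lambda_is_i}\prod_is_i^{\theta-1}\,ds,$$
which is analytic in $(x,\lambda)$. At 0 it is asymptotic to a constant times $\prod_i(\lambda_ix)^\theta$. At $\infty$ the logarithm of the survival function is asymptotic to $-x\min_i\lambda_i$. So the logarithmic quantiles form a quantile family. It is nondegenerate, because the $\lambda_i$-derivatives of the Laplace transform $\prod_i(1+z/\lambda_i)^{-\theta}$ are linearly independent when the rates are distinct.

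Suppose that $p$ is rigid. Compare $\lambda=\mathbf 1$ with $\lambda=(1,\dots,1,M)$ as $M\to\infty$, noting that the densities converge locally uniformly on $(0,\infty)$. We find that gamma laws with shapes $n\theta$ and $(n-1)\theta$, scaled to have $p$-quantile 1, have equal densities at 1. By Rolle's theorem, their densities also agree somewhere in $(0,1)$ and somewhere in $(1,\infty)$. But the logarithm of their ratio is strictly concave and cannot have three zeros. So no level is rigid, and Lemma 2.4 applies. ∎

## 4 Conclusions

For coherent systems of at least three independent components in a regular scale model, the usual stochastic order is either decided by two inequalities or has no finite criterion. The first alternative occurs exactly in the Weibull and Fréchet cases (a)–(d). Elsewhere, new notions of majorization can approximate the order but cannot coincide with it. For exponential components outside these cases, the best error of an $N$-test on a compact box of rates is of order $N^{-2}$.

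The classification does not cover baselines supported on a proper subinterval of $(0,\infty)$, where Example 3.7 shows that $f$-majorization can be exact. Nor does it cover inequalities in which the two parameter vectors cannot be separated.
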